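# STEERING ADABOOST TO A MAXIMUM MARGIN SOLUTION

Claude

*Autonomous unpublished manuscript*

AdaBoost can fail to maximize the margin, and the known remedies change the way it computes its coefficients. We show that it is enough to change which weak classifiers it is offered. For every separable training set, a lookahead rule that offers only weak classifiers with edge at least the maximum margin $\rho$ forces AdaBoost, with its usual step sizes, to have margin $\rho-O(1/t)$ at iteration $t$. This answers a question of Rudin, Schapire and Daubechies, and the order $1/t$ cannot be improved. We then determine exactly which Pareto-efficient combined classifiers can be limits of AdaBoost. Finally, we give a polynomial-time rule that brings AdaBoost within $\varepsilon$ of the maximum margin on $m$ examples. It uses $O(\varepsilon^{-2}\ln m)$ calls to an arbitrary weak learning algorithm and $O(\rho^2\varepsilon^{-4}\ln^2 m)$ iterations.

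*Key words and phrases.* Boosting, AdaBoost, maximum margin, smooth margin, coordinate descent, implicit bias.

## 1. Introduction.

Freund and Schapire's AdaBoost algorithm [3] builds a weighted vote of weak classifiers. At each iteration, a weak learning algorithm supplies a classifier, and AdaBoost computes its coefficient by an exact line search on the exponential loss. The coefficient depends only on the *edge* of the classifier, which is its weighted correlation with the labels. Schapire et al. [15] related the generalization ability of the vote to its *margin* on the training set, and this raised the question of whether AdaBoost attains the maximum margin $\rho$.

It does not. Rudin, Daubechies and Schapire [13] gave counterexamples, including one in which the classifier of largest edge is always chosen. Every remedy that we know of gives up AdaBoost's line search. Breiman's arc-gv [1], Rätsch and Warmuth's AdaBoost$^*$ [12] and the smooth margin algorithms of Rudin, Schapire and Daubechies [14] subtract a correction from the step. Zhang and Yu [18] and Telgarsky [16] restrict or shrink the step, and LP-AdaBoost [5] recomputes all the coefficients.

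The other ingredient of the algorithm is the choice of weak classifier. In the *nonoptimal case* of [14], any classifier with edge at least $\rho$ may be chosen. It is proved there that bad choices can hold the margin down to about $\rho/2$ when $\rho$ is small. Section 11.1 of [14] asks the converse question: can these choices always be made, by planning ahead, so that AdaBoost converges to a maximum margin solution? Our main results are the following.

- The answer is yes, for every separable training set. An explicit lookahead rule gives margin $\rho-O(1/t)$, and no rule in the nonoptimal case gives $\rho-o(1/t)$ (Theorem 4.1 and Proposition 4.1).
- AdaBoost can be steered to much more than this. Call a combined classifier *efficient* if its coefficients cannot be lowered without lowering its unnormalized margin. An efficient classifier is a limit of AdaBoost if and only if each weak classifier in it misclassifies one of its support vectors (Theorem 5.1).
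- If edges of at least $\rho-\varepsilon$ are allowed, steering can be done in polynomial time. On $m$ examples, margin $\rho-\varepsilon$ is reached within $O(\min\{\rho^2\varepsilon^{-4}\ln^2m,\ m^2/(\rho\varepsilon)\})$ iterations (Theorems 6.1 and 6.2).

1.1. *Why large edges are needed.* Rätsch and Warmuth [12] proved that AdaBoost's asymptotic margin is at least $\Upsilon(\rho)$, where

$$\Upsilon(r):=\frac{-\ln(1-r^2)}{\ln((1+r)/(1-r))}.$$

The analysis of [14] shows more precisely that the margin is asymptotically a weighted average of the values $\Upsilon(r_t)$, where $r_t$ is the edge at iteration $t$. Since $\Upsilon(r)\approx r/2$ for small $r$, a maximum margin requires edges of about $2\rho$. The min–max theorem promises only $\rho$. We must therefore produce, on every training set and indefinitely, edges about twice as large as those that are guaranteed to exist.

We use a dichotomy. Restrict AdaBoost to the weak classifiers that occur in a maximum margin solution. As long as no example weight becomes small, a conservation law forces the edges to be large enough on average. If some weights do become small, AdaBoost is effectively working on a smaller training set, whose maximum margin is at least $\rho$, and we can use induction.

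1.2. *Related work.* Gunasekar et al. [6] showed that steepest descent with sufficiently small steps maximizes the margin for the norm that defines it; for greedy coordinate descent this is the $\ell_1$ norm. Theorem 5.1 concerns exact line search, which their result excludes. It shows that AdaBoost's update does not by itself single out the $\ell_1$ norm. Earlier exact results on AdaBoost's limiting margin assume cyclic behavior [13] or edges in a narrow range [14]. We assume neither, and Wang [17] has shown that AdaBoost need not cycle.

Several of our tools are borrowed. The accounting of progress is the smooth margin recursion of [14]. The argument near the boundary of the simplex is in the spirit of the average Lyapunov functions used to prove permanence in population dynamics [8]. The analysis of the lookahead rule follows the usual pattern of receding horizon control [10]. Our last algorithm uses fixed-step boosting [2] and rounding by a pessimistic estimator [11].

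Section 2 fixes notation. Section 3 states the main tool, which is applied to the maximum margin in Section 4 and to other classifiers in Section 5. Section 6 gives the polynomial-time rules. The proofs are in Sections 7, 8 and 9.

## 2. Notation and introduction to AdaBoost.

We follow [14]. There are $m$ training examples and $n$ weak classifiers. The entry $M_{ij}$ of the matrix $M$ is $+1$ if classifier $j$ is correct on example $i$ and $-1$ otherwise, and every column contains a $-1$. We write $\Delta_m$ for the probability simplex, $\Delta_I$ for its face of distributions supported in $I$, and $e_j$ for the $j$th unit vector. The edge of column $j$ at $d\in\Delta_m$ is $(d^TM)_j$. For $\lambda\in\mathbb R^n_+$ put

$$F(\lambda):=\sum_{i=1}^m e^{-(M\lambda)_i},\qquad d_i(\lambda):=\frac{e^{-(M\lambda)_i}}{F(\lambda)}.$$

For $\lambda\ne0$, the margin and the smooth margin are

$$\mu(\lambda):=\min_i\frac{(M\lambda)_i}{\|\lambda\|_1},\qquad G(\lambda):=\frac{-\ln F(\lambda)}{\|\lambda\|_1}.$$

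The examples attaining the minimum are the *support vectors* of $\lambda$. By the min–max theorem,

$$\rho:=\max_{\lambda\in\Delta_n}\mu(\lambda)=\min_{d\in\Delta_m}\max_j(d^TM)_j .$$

We assume throughout that $\rho>0$. The uniform distribution shows that $\rho\le1-2/m$, so $\rho<1$ and $m\ge3$.

AdaBoost starts from $\lambda_1=0$. At iteration $t$ it is given a column $j_t$ whose edge $r_t$ at $d_t:=d(\lambda_t)$ is positive, and it sets

$$\alpha_t=\tanh^{-1}r_t,\qquad \lambda_{t+1}=\lambda_t+\alpha_te_{j_t}.$$

A sequence of such steps is a *run*, and $s_t:=\|\lambda_t\|_1$. Note that $\alpha_t>r_t$. None of our algorithms changes this update; they only choose $j_t$. The identity $e^{\pm\alpha}=(1\pm\tanh\alpha)\cosh\alpha$ gives

$$d_{t+1,i}=\frac{d_{t,i}}{1+r_tM_{ij_t}},\qquad \ln F(\lambda_{t+1})=\ln F(\lambda_t)-\ln\cosh\alpha_t. \tag{2.1}$$

For a target margin $\theta\in(0,1)$, define the *deficit*

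$$D_\theta(\lambda):=\ln F(\lambda)+\theta\|\lambda\|_1 .$$

It equals $\ln m$ at $\lambda=0$ and $\|\lambda\|_1(\theta-G(\lambda))$ elsewhere. It is convex on $\mathbb R_+^n$, and its $j$th partial derivative is $\theta-(d(\lambda)^TM)_j$. Comparing $F$ with its largest term gives

$$\|\lambda\|_1(\theta-\mu(\lambda))<D_\theta(\lambda)\le \ln m+\|\lambda\|_1(\theta-\mu(\lambda)). \tag{2.2}$$

In particular $D_\rho>0$, and $D_\theta(\lambda)\le0$ implies $\mu(\lambda)>\theta$.

By (2.1), a step with edge $r=\tanh\alpha$ lowers $D_\theta$ by

$$\varphi_\theta(r):=\ln\cosh\alpha-\theta\alpha=\alpha(\Upsilon(r)-\theta)=-\tfrac{1+\theta}2\ln(1+r)-\tfrac{1-\theta}2\ln(1-r).$$

We call this the *profit* of the step at *price* $\theta$, and we set $\varphi_\theta(1):=+\infty$. It satisfies

$$\varphi_\theta(r)\ge(1-\theta)\alpha-\ln2\qquad\text{and}\qquad\varphi_\theta(r)\ge\varphi_\theta(\theta)\ge-\theta^2>-1. \tag{2.3}$$

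The first bound uses $\cosh\alpha\ge e^\alpha/2$, and the second uses $\ln(1+x)\le x$.

## 3. Profitable sequences of weak classifiers.

A step whose edge is only slightly above the price has negative profit, and at a given moment no better step may be available. We therefore consider sequences of steps. For Section 5 we let each column have its own price.

Fix a set $S$ of columns and prices $c\in(0,1)^S$. A *word* in $S$ is a nonempty finite sequence $(j_1,\dots,j_k)$ of columns of $S$. Starting from any $d\in\Delta_m$, possibly with zero entries, the weight update in (2.1) produces successive edges $r_1,\dots,r_k$. The word is *feasible* at $(d,c)$ if $r_\ell>c_{j_\ell}$ for all $\ell$ and $r_\ell<1$ for all $\ell<k$. Its *profit* is

$$\sum_{\ell=1}^k\varphi_{c_{j_\ell}}(r_\ell)\in(-\infty,+\infty].$$

The update is continuous where the edge lies in $(0,1)$, and $\varphi_\theta(r)$ is continuous in $(\theta,r)$ as a function with values in $(-\infty,+\infty]$. This proves the following.

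**LEMMA 3.1 (Stability).** *If a word is feasible at $(d,c)$ with profit greater than $B$, then the same holds at all $(d',c')$ sufficiently close to $(d,c)$.*

Our main tool says that if some combination of columns beats its price on every example of positive weight, then AdaBoost can earn any profit.

**THEOREM 3.1 (Unbounded profit).** *Let $d\in\Delta_m$ and $c\in(0,1)^S$. Suppose that some $q\in\mathbb R_+^S$ satisfies*

$$(Mq)_i>c\cdot q\qquad\text{whenever } d_i>0 .$$

*Then, for every $B$, some word in $S$ is feasible at $(d,c)$ and has profit greater than $B$.*

The proof is in Section 7.

## 4. Convergence of AdaBoost with lookahead.

Let $S$ be the support of any maximum margin solution. Both $S$ and $\rho$ can be found by linear programming. Call a word in $S$ *admissible* at $d(\lambda)$ if all its edges are at least $\rho$. An admissible word of length one always exists, because the average of the edges under the maximum margin solution is at least $\rho$.

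4.1. *Algorithm 1: lookahead of depth $L$.* At iteration $t$, consider the words in $S$ of length $k\le L$ that are admissible at $d_t$. Find one whose edges $r_1,\dots,r_k$ maximize

$$\sum_{\ell=1}^k\Big(\varphi_\rho(r_\ell)-\frac1L\Big), \tag{4.1}$$

and give its first column to AdaBoost. Ties may be broken arbitrarily.

The rule looks only at $d_t$, so it is a weak learning algorithm in the ordinary sense, and it falls under the nonoptimal case of [14]. For $L=1$ it chooses the column of $S$ with the largest edge.

The depth need not be known in advance. The *adaptive version* runs in stages $L=1,2,\dots$, using depth $L$ in stage $L$. If stage $L$ begins at $\lambda$, put $K_L:=\max\{L,D_\rho(\lambda)\}$, and end the stage when $D_\rho$ first exceeds $K_L+L(K_L+2)$.

**THEOREM 4.1 (AdaBoost can always be forced to maximize the margin).** *For every $M$ with $\rho>0$ there is an $L_0$ with the following property. Under Algorithm 1 with any depth $L\ge L_0$, and also under the adaptive version, all edges satisfy $r_t\ge\rho$, and there is a constant $C$ such that*

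$$\rho-\frac Ct\le G(\lambda_t)<\mu(\lambda_t)\le\rho\qquad\text{for all }t\ge2 .$$

Thus AdaBoost converges to a maximum margin solution in the sense of [14], namely $\mu(\lambda_t)\to\rho$. If that solution is unique, then $\lambda_t/s_t$ converges to it. The constant $C$ depends on $M$ and on the depth. For comparison, the asymptotic rate proved in [14] for the smooth margin algorithms, also with a constant depending on $M$, is $t^{-1/(3+\delta)}$ for any $\delta>0$.

**PROPOSITION 4.1 (The rate is sharp).** *There is no matrix and no run with $r_t\ge\rho$ for all $t$ such that $\rho-\mu(\lambda_t)=o(1/t)$.*

4.2. *Some planning is necessary.* The following matrix, from [13], has $\rho=1/2$:

$$M=\begin{pmatrix}-1&1&1&1&-1\\1&-1&1&1&-1\\1&1&-1&1&1\\1&1&1&-1&1\end{pmatrix}. \tag{4.2}$$

The edges of the last three columns always sum to $1$, and a column that has just been used has edge $0$. A weak learning algorithm can therefore begin with column 3 and return one of these three columns, with edge at least $1/2$, forever. No combination of them has margin above $1/3$. So a rule cannot succeed in general if it only queries a black-box weak learning algorithm at AdaBoost's own distributions and reuses the answers.

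## 5. Steering to a prescribed classifier.

We now ask which combined classifiers AdaBoost can converge to when any positive edge is allowed. Call $\lambda^\circ\in\Delta_n$ *efficient* if $\mu(\lambda^\circ)>0$ and there is no $\lambda\ne\lambda^\circ$ with

$$0\le\lambda\le\lambda^\circ\qquad\text{and}\qquad\min_i(M\lambda)_i\ge\mu(\lambda^\circ).$$

For $1\le p<\infty$, every maximizer of the $\ell_p$ margin $\min_i(M\lambda)_i/\|\lambda\|_p$ over $\Delta_n$ is efficient, because lowering coefficients strictly lowers the norm.

**THEOREM 5.1 (Which efficient classifiers are limits).** *For an efficient $\lambda^\circ$, the following are equivalent.*

1. *Some run of AdaBoost has $s_t\to\infty$ and $\lambda_t/s_t\to\lambda^\circ$.*
2. *Every column $j$ with $\lambda_j^\circ>0$ misclassifies a support vector of $\lambda^\circ$.*
3. *Some run of AdaBoost has $\inf_t r_t>0$ and $\sup_t\|\lambda_t-s_t\lambda^\circ\|_1<\infty$.*

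*Every maximum margin solution satisfies these conditions. For such a solution and any $\eta>0$, the run in condition 3 can be chosen with $r_t\ge\rho-\eta$ for all $t$.*

For example, suppose the weak classifiers are closed under negation. The $\ell_2$ solution is then the hard-margin support vector machine, without offset, whose features are the weak classifiers. AdaBoost can be made to converge to it, at rate $O(1/t)$, unless one of the weak classifiers that it uses is correct on all of its support vectors.

For the matrix (4.2), the vectors proportional to $(1-z,1-z,1+z,1+z,2z)$, with $0\le z\le1$, give all four examples the margin $1/(2+z)$. They are efficient because every column has positive edge at $(1,1,2,2)/6$. Hence every value in $[1/3,1/2]$ is an asymptotic margin of AdaBoost on this matrix.

## 6. Steering in polynomial time.

The constants in Sections 4 and 5 come from compactness. We now fix an accuracy $\varepsilon$ and give rules with explicit bounds. Each weak classifier receives a budget, and AdaBoost is always given the best classifier whose budget is not yet spent.

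The difficulty is that AdaBoost's steps are unbounded, so the last step on a classifier might overspend by a large amount. The next lemma limits this when classifiers are withdrawn but never readmitted.

**LEMMA 6.1 (Step size bound).** *Let $S_1\supseteq S_2\supseteq\cdots$ be sets of at most $k$ columns, and suppose that $j_t$ has the largest edge in $S_t$ at each iteration of a run. Then*

$$\alpha_1\le\tfrac12\ln m,\qquad\alpha_{t+1}\le\alpha_t+\tfrac12\ln2,\qquad\alpha_t\le\tfrac12(k+\ln m).$$

6.1. *Algorithm 2: AdaBoost with budgets.* Fix $u\in\mathbb R^n_+$ and $\theta\in(0,1)$. At iteration $t$, choose the column of largest edge among those with $\lambda_{t,j}<u_j$. Stop instead if there is no such column or if that edge is below $\theta$.

**THEOREM 6.1 (Convergence rate with budgets).** *If $u$ has $k$ nonzero entries, then Algorithm 2 stops after at most $k+\|u\|_1/\theta$ iterations, at a vector $\lambda$ with*

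$$D_\theta(\lambda)\le D_\theta(u)+k(k+\ln m).$$

*In particular, for $0<\varepsilon\le\rho/2$ and $\theta=\rho-\varepsilon$, a suitable multiple $u$ of a maximum margin solution gives $\mu(\lambda)>\rho-\varepsilon$ after $O(m^2/(\rho\varepsilon))$ iterations.*

6.2. *Algorithm 3: AdaBoost with tickets.* Our last rule needs no linear program, and its bounds depend on $m$ only through $\ln m$. It uses any weak learning algorithm that returns an edge of at least $\theta+\varepsilon$ on every distribution; for a maximum margin one takes $\theta=\rho-\varepsilon$. The budgets are issued as *tickets*. When a step would overdraw a ticket, an auxiliary distribution decides whether to take the step or to forfeit the balance, so that the overdrafts and forfeits nearly cancel. Figure 1 gives the details.

---

1. **Input:** $0<\varepsilon\le\theta$ and an integer $A\ge1$.
2. **Initialize:** $N=\lceil11\varepsilon^{-2}\ln m\rceil$, $b=(A+2)\theta$, $\tau=5b/\varepsilon$ and $\lambda=0$. At all times, $y_j$ is the total balance of the open tickets for column $j$, and $v=\lambda+y$.
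3. **Repeat $N$ times:** call the weak learning algorithm on $d(v/\tau)$, and open a ticket with balance $b$ for the column returned.
4. **While** $D_\theta(\lambda)>0$ and some open ticket has a column with edge at least $\theta$ at $d(\lambda)$: take an open ticket whose column $j$ has the largest edge $r$ at $d(\lambda)$. Let $\beta$ be its balance and $\alpha=\tanh^{-1}r$.
   - (a) If $\alpha<\beta$, perform the AdaBoost step on $j$ and subtract $\alpha$ from the balance.
   - (b) If $\alpha\ge\beta$ and $j$ has edge at least $\theta$ at $d(v/\tau)$, perform the AdaBoost step on $j$ and close the ticket.
   - (c) Otherwise, close the ticket without a step.
5. **Output:** $\lambda$.

FIG. 1. *Pseudocode for Algorithm 3.*

---

**THEOREM 6.2 (Convergence rate with tickets).** *Algorithm 3 makes $N$ calls to the weak learning algorithm and performs at most $(A+2)N$ AdaBoost steps, each with edge at least $\theta$.*

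1. *If none of these steps exceeds $A$, then the output has margin greater than $\theta$.*
2. *If $A=\lceil6\theta^2N\rceil$, then none of these steps exceeds $A$.*

*Hence, for every $M$ and $0<\varepsilon\le\rho/2$, AdaBoost can be steered to a margin greater than $\rho-\varepsilon$ in $O(\rho^2\varepsilon^{-4}\ln^2m)$ iterations.*

The constants hidden in Theorems 6.1 and 6.2 are absolute. Part 1 covers the case of bounded edges: if, for a constant $A$, the edges of the run stay below $\tanh A$, then $O(\varepsilon^{-2}\ln m)$ iterations suffice. This is the rate of AdaBoost$^*$ [12]. Lower bounds of the same order on the number of weak classifiers hold for all algorithms, unless $\varepsilon$ is very small in terms of $m$ [4, 9].

## 7. Proof of Theorem 3.1.

Let $I$ be the support of $d$. We use induction on $|I|$, for all $S$ and $c$ at once.

By hypothesis, the game with payoffs $M_{ij}-c_j$, for $i\in I$ and $j\in S$, has a value $\gamma>0$. Let $p\in\Delta_I$ and $q\in\Delta_S$ now denote optimal strategies, and replace $S$ by the support of $q$. By optimality and complementary slackness,

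$$(Mq)_i-c\cdot q\ge\gamma\quad(i\in I),\qquad(p^TM)_j=c_j+\gamma\quad(j\in S). \tag{7.1}$$

If some column of $S$ is correct on all of $I$, its edge at $d$ is $1$, and it forms a feasible word of infinite profit. This always happens when $|I|=1$. So assume that every column of $S$ errs somewhere on $I$. Then all edges are below $1$ in the relative interior of $\Delta_I$, and steps with positive edge preserve the relative interior.

For $x$ in the relative interior, put $H(x):=-\sum_{i\in I}p_i\ln x_i$. Suppose a step on $j\in S$ with edge $r=\tanh\alpha$ takes $x$ to $x'$. Since $\ln(1+rM_{ij})=\alpha M_{ij}-\ln\cosh\alpha$, equations (2.1) and (7.1) give

$$H(x')-H(x)=(c_j+\gamma)\alpha-\ln\cosh\alpha=\gamma\alpha-\varphi_{c_j}(r).$$

Thus every feasible word in $S$ that leads from $d$ to $x$ with steps $\alpha_1,\dots,\alpha_k$ has

$$\text{profit}=\gamma\sum_{\ell=1}^k\alpha_\ell+H(d)-H(x). \tag{7.2}$$

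Let $O$ be the set of points of $\Delta_I$ at which some word in $S$ is feasible with profit greater than $1$. By Lemma 3.1, $O$ is open in $\Delta_I$. By the first part of (7.1) and the induction hypothesis, $O$ contains the whole relative boundary of $\Delta_I$. Therefore $Z:=\Delta_I\setminus O$ is a compact, possibly empty, subset of the relative interior, and $H$ is bounded on $Z$.

Starting from $d$, build an infinite sequence of columns in blocks.

- If the current point lies in $O$, append a feasible word in $S$ with profit greater than $1$.
- If it lies in $Z$, append a single column $j\in S$ with edge at least $c_j+\gamma$. One exists by averaging the first part of (7.1).

Every initial segment is feasible at $(d,c)$, and every step exceeds $\min_jc_j>0$.

If only finitely many blocks begin in $Z$, then every later block earns more than $1$, so the total profit is unbounded. If infinitely many blocks begin in $Z$, then at those times $H(x)$ is bounded while $\sum_\ell\alpha_\ell\to\infty$, so the total profit is unbounded by (7.2). $\square$

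## 8. Convergence proofs.

Theorem 4.1 rests on the fact that a large deficit always makes a short profitable word available. In the next lemma, $S$ is the support of a maximum margin solution $\lambda^*$, and all prices equal $\rho$.

**LEMMA 8.1.** *There are $K_0$ and $L_0$ such that, whenever $\lambda\in\mathbb R_+^S$ and $D_\rho(\lambda)>K_0$, some word in $S$ of length at most $L_0$ is admissible at $d(\lambda)$ and has profit greater than $1$.*

PROOF. Otherwise, for every $k$ there is a $\lambda^k\in\mathbb R^S_+$ with $D_\rho(\lambda^k)>k$ that has no such word of length at most $k$. Passing to a subsequence, assume that $d(\lambda^k)\to d$. Let $I$ be the support of $d$.

Suppose that some $p\in\Delta_I$ has $(p^TM)_j\le\rho$ for all $j\in S$. Since $p^TM\lambda^*\ge\rho$ and $\lambda^*$ is positive on $S$, equality holds for all $j\in S$. Then

$$D_\rho(\lambda^k)=\ln F(\lambda^k)+p^TM\lambda^k=-\sum_{i\in I}p_i\ln d_i(\lambda^k).$$

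The right side has a finite limit, which is impossible.

By the min–max theorem, there is therefore a $q\in\Delta_S$ with $(Mq)_i>\rho$ for all $i\in I$. Theorem 3.1 gives a word that is feasible at $d$ with profit greater than $1$. By Lemma 3.1, the same word works at $d(\lambda^k)$ for all large $k$. Feasible words are admissible, so this is a contradiction. $\square$

PROOF OF THEOREM 4.1. Let $L\ge L_0$ and $K\ge K_0$. We claim that if the rule of depth $L$ is started at any $\lambda\in\mathbb R_+^S$ with $D_\rho(\lambda)\le K$, then at all later iterations

$$D_\rho(\lambda_t)\le K+L(K+2). \tag{8.1}$$

Write $\lambda w$ for the vector reached from $\lambda$ by the word $w$, and put

$$U_t:=\min_w\Big[D_\rho(\lambda_tw)+\frac{|w|}L\Big],$$

where $w$ ranges over the admissible words of length $|w|\le L$. The minimizers are exactly the maximizers of (4.1). Using $D_\rho>0$ for the lower bound, and a word of length one together with (2.3) for the upper bound, we have

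$$0<U_t\le D_\rho(\lambda_t)+2. \tag{8.2}$$

Next we show that

$$D_\rho(\lambda_{t+1})>K\quad\Longrightarrow\quad U_{t+1}\le U_t-1/L. \tag{8.3}$$

If the word chosen at iteration $t$ has length at least two, then deleting its first column gives a candidate at iteration $t+1$ with value $U_t-1/L$. If it has length one, then $U_t=D_\rho(\lambda_{t+1})+1/L$, and Lemma 8.1 gives

$$U_{t+1}\le D_\rho(\lambda_{t+1})-1+L_0/L\le D_\rho(\lambda_{t+1}).$$

This proves (8.3).

Given $t$, let $t_0\le t$ be the last iteration with $D_\rho(\lambda_{t_0})\le K$. By (8.2) and (8.3),

$$0<U_t\le K+2-(t-t_0)/L,$$

so $t-t_0\le L(K+2)$. Each step raises $D_\rho$ by less than $1$, and (8.1) follows.

For a fixed depth, take $K=\max\{K_0,\ln m\}$ to see that $D_\rho(\lambda_t)$ is bounded. For the adaptive version, (8.1) shows that a stage with $L\ge\max\{L_0,K_0\}$ never ends. So there is a last stage, and $D_\rho(\lambda_t)$ is bounded during it by the definition of a stage. In both cases,

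$$\rho-G(\lambda_t)=\frac{D_\rho(\lambda_t)}{s_t}\le\frac{\sup_\ell D_\rho(\lambda_\ell)}{\rho(t-1)}.\qquad\square$$

PROOF OF PROPOSITION 4.1. By (2.3), $0<D_\rho(\lambda_t)\le\ln m+t\ln2-(1-\rho)s_t$, so $s_t=O(t)$. Put $x_{t,i}:=(M\lambda_t)_i-\rho s_t$. If $\rho-\mu(\lambda_t)=o(1/t)$, then $\min_ix_{t,i}\to0$.

Let $d^*$ be a distribution at which all edges are at most $\rho$. Then $\sum_id_i^*x_{t,i}\le0$, and it follows that $x_{t,i}\to0$ whenever $d^*_i>0$. This contradicts

$$|x_{t+1,i}-x_{t,i}|\ge(1-\rho)\alpha_t\ge(1-\rho)\rho.\qquad\square$$

PROOF OF THEOREM 5.1. Let $S$ be the support of $\lambda^\circ$, let $V$ be its set of support vectors, and put $\mu^\circ:=\mu(\lambda^\circ)$. Clearly 3 implies 1.

*Condition 1 implies condition 2.* Suppose that $j\in S$ is correct on all of $V$. There is a $\gamma>0$ such that each example $i$ misclassified by $j$ has $(M\lambda^\circ)_i\ge\mu^\circ+2\gamma$. Comparing its weight with that of a support vector gives $d_{t,i}\le e^{-\gamma s_t}$ for large $t$.

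Column $j$ is used infinitely often, since $\lambda_{t,j}\to\infty$. At those iterations $\alpha_t\ge\gamma s_t/2-O(1)$, so $\alpha_t/s_{t+1}$ stays bounded away from zero. But

$$\frac{\lambda_{t+1}}{s_{t+1}}-\frac{\lambda_t}{s_t}=\frac{\alpha_t}{s_{t+1}}\Big(e_j-\frac{\lambda_t}{s_t}\Big)$$

tends to zero. Hence $\lambda^\circ=e_j$, which is impossible because $\mu(e_j)=-1$.

*Condition 2 implies condition 3.* We first choose prices. No $z\in\Delta_S$ has $(Mz)_i\le0$ for all $i\in V$, since subtracting a small multiple of $z$ from $\lambda^\circ$ would contradict efficiency. By the min–max theorem, some $p\in\Delta_V$ gives every column of $S$ a positive edge. After a small perturbation, $p$ is positive on all of $V$, and then condition 2 gives

$$c_j:=(p^TM)_j\in(0,1)\qquad(j\in S). \tag{8.4}$$

From here on we use only (8.4) and $p\in\Delta_V$. Note that $c\cdot\lambda^\circ=\mu^\circ$. Fix $\eta>0$ with $\eta<c_j<1-\eta$ for all $j\in S$.

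For $\lambda\in\mathbb R_+^S$, let $\delta(\lambda)$ be the Euclidean distance from $\lambda$ to the line spanned by $\lambda^\circ$. When this is positive, write $\lambda=a\lambda^\circ+\delta(\lambda)\xi$, where $a\ge0$ and $\xi\in\mathbb R^S$ is a unit vector orthogonal to $\lambda^\circ$. Define

$$P(\lambda):=\ln F(\lambda)+c\cdot\lambda+\eta\,\delta(\lambda).$$

The function $\ln F(\lambda)+c\cdot\lambda=-\sum_ip_i\ln d_i(\lambda)$ is nonnegative and Lipschitz, and it is at most $\ln m$ on the ray through $\lambda^\circ$. Hence, for some constant $C$,

$$\eta\,\delta(\lambda)\le P(\lambda)\le\ln m+C\delta(\lambda). \tag{8.5}$$

A step on $j\in S$ with edge $r$ raises $P$ by at most $-\varphi_{c_j+\eta}(r)<1$.

We claim that there are $K$ and $L$ such that, whenever $P(\lambda)>K$, some word in $S$ of length at most $L$, with all edges at least $\min_jc_j-\eta$, lowers $P$. If not, choose $\lambda^k$ with $P(\lambda^k)>k$ that has no such word of length at most $k$. By (8.5), $\delta(\lambda^k)\to\infty$. Passing to a subsequence, assume that $d(\lambda^k)\to d$ and that the unit vectors $\xi^k$ converge to $\xi$.

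If $d_i>0$, then

$$c\cdot\lambda^k-(M\lambda^k)_i=\big[\ln F(\lambda^k)+c\cdot\lambda^k\big]+\ln d_i(\lambda^k)$$

is bounded below. Also $c\cdot\lambda^\circ-(M\lambda^\circ)_i\le0$. Decomposing $\lambda^k$ and dividing by $\delta(\lambda^k)$, we obtain $c\cdot\xi-(M\xi)_i\ge0$.

Put $c':=c+\eta\xi\in(0,1)^S$ and $q:=\lambda^\circ-h\xi$, with $h>0$ so small that $q\ge0$. Whenever $d_i>0$,

$$(Mq)_i-c'\cdot q=\big[(M\lambda^\circ)_i-\mu^\circ\big]+h\big[c\cdot\xi-(M\xi)_i\big]+h\eta>0 .$$

Theorem 3.1 gives a word that is feasible at $(d,c')$ with profit greater than $1$. By Lemma 3.1 it is feasible at $(d(\lambda^k),c')$ for large $k$, so its edges there exceed $\min_jc_j-\eta$. Run this word from $\lambda^k$. There are two cases.

- Suppose its last edge at $d$ is below $1$. Then the increments $z^k$ of the coefficient vector converge to some $z$. Since $\delta(\lambda^k)\to\infty$, we have $\delta(\lambda^k+z^k)-\delta(\lambda^k)\to\xi\cdot z$. So the change in $P$ tends to minus the profit at $(d,c')$, which is less than $-1$.
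- Suppose its last edge at $d$ equals $1$. Then the last step changes $P$ by at most $-\varphi_{c_j+\eta}(r)$ with $r\to1$, and this tends to $-\infty$. Each of the other steps adds less than $1$.

In either case the word lowers $P$ for large $k$. This contradiction proves the claim.

Now construct a run in blocks. When $P>K$, use a word from the claim. When $P\le K$, use one column $j\in S$ with edge at least $c_j$; it exists because $d_t^TM\lambda^\circ\ge c\cdot\lambda^\circ$. At the ends of blocks $P\le\max\{\ln m,K+1\}$, and within a block $P$ rises by at most $L$. By (8.5), $\delta(\lambda_t)$ is bounded. Thus $\lambda_t=a_t\lambda^\circ+O(1)$, and summing coordinates gives $a_t=s_t+O(1)$. This proves condition 3.

Finally, let $\lambda^\circ$ be a maximum margin solution, and take for $p$ a distribution at which all edges are at most $\rho$. By complementary slackness, $p\in\Delta_V$ and (8.4) holds with $c_j=\rho$. The construction then gives condition 3 with all edges at least $\rho-\eta$, for arbitrarily small $\eta$. $\square$

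## 9. Proofs from Section 6.

PROOF OF LEMMA 6.1. Let $E_t:=(1-r_t)/2$ be the weighted error of $j_t$, so that $e^{2\alpha_t}=(1-E_t)/E_t$. Since $E_1\ge1/m$, the first bound holds.

The column $j_{t+1}$ belongs to $S_t$, so its error at $d_t$ is at least $E_t$. By (2.1), the step divides each weight by at most $1+r_t=2(1-E_t)$. Hence

$$E_{t+1}\ge\frac{E_t}{2(1-E_t)}\ge\frac{E_t}2. \tag{9.1}$$

It follows that $e^{2\alpha_{t+1}}\le1/E_{t+1}\le2e^{2\alpha_t}$, which is the second bound.

For the third bound it suffices to show that $E_t\ge2^{-k}/m$. For $t\le k$ this follows from (9.1). For $t>k$, some column is used at two iterations $t'<t''$ in $\{t-k,\dots,t\}$. Its error is $1/2$ just after iteration $t'$, and no step divides it by more than two. So $E_{t''}\ge2^{-(t''-t')}$, and (9.1) gives $E_t\ge2^{-(t-t')}\ge2^{-k}$. $\square$

PROOF OF THEOREM 6.1. Every step exceeds $\theta$, so column $j$ is used at most $\lceil u_j/\theta\rceil$ times. This bounds the number of iterations. At the final vector $\lambda$, convexity gives

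$$D_\theta(\lambda)-D_\theta(u)\le\sum_j\big(\theta-(d(\lambda)^TM)_j\big)(\lambda_j-u_j).$$

If $\lambda_j<u_j$, then the edge of $j$ is below $\theta$, and the $j$th term is negative. If $\lambda_j>u_j$, then $\lambda_j-u_j$ is less than the last step taken on $j$. By Lemma 6.1 the term is then at most $k+\ln m$, and there are at most $k$ such terms.

For the last statement, the linear program for $\rho$ has a basic optimal solution $\lambda^*$ with $k\le m$ nonzero entries. Take $u=W\lambda^*$, where $W=(\ln m+k(k+\ln m))/\varepsilon$. By (2.2), $D_\theta(u)\le\ln m-\varepsilon W$, so $D_\theta(\lambda)\le0$. The number of iterations is at most $m+2W/\rho$. $\square$

PROOF OF THEOREM 6.2. Each step exceeds $\theta$, so a ticket pays for at most $A+1$ steps of type (a) and one of type (b). This gives at most $(A+2)N$ steps in all.

*Part 1.* Define $\Psi(v):=\tau D_\theta(v/\tau)$. Since $\tau\ge1$, we have $\sum_ix_i\le(\sum_ix_i^{1/\tau})^\tau$ for positive $x_i$, and hence $D_\theta\le\Psi$.

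Hoeffding's lemma [7] states that $\ln\mathbb E e^{hX}\le h\,\mathbb EX+h^2/2$ for every real $h$ and every random variable $X\in[-1,1]$. So if $\bar r$ is the edge of $j$ at $d(v/\tau)$, then

$$\Psi(v+he_j)\le\Psi(v)-h(\bar r-\theta)+\frac{h^2}{2\tau}\qquad(h\ge-v_j). \tag{9.2}$$

We apply (9.2) to each operation of the algorithm.

- Opening a ticket has $h=b$ and $\bar r\ge\theta+\varepsilon$.
- Operation (a) leaves $v$ unchanged.
- Operation (b) has $h=\alpha-\beta\in[0,\alpha]$ and $\bar r\ge\theta$.
- Operation (c) has $h=-\beta\in[-b,0]$ and $\bar r<\theta$.

Let $Q$ be the sum of the squares of all steps taken. Since $\Psi(0)=\tau\ln m$, at termination

$$\Psi(v)\le\tau\ln m-\varepsilon bN+\frac{2b^2N+Q}{2\tau}. \tag{9.3}$$

Suppose that the output has $D_\theta(\lambda)>0$. Then every column with $y_j>0$ has edge below $\theta$ at $d(\lambda)$, and convexity gives

$$0<D_\theta(\lambda)\le D_\theta(\lambda+y)\le\Psi(v). \tag{9.4}$$

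To bound $Q$ we use $\ln\cosh\alpha\ge\alpha^2/(\alpha+2)$ for $\alpha\ge0$. This holds because both sides vanish at $0$, and the comparison of their derivatives reduces to $(\alpha+2)^2\le2(e^{2\alpha}+1)$.

All steps are at most $A$, and $D_\theta(\lambda)>0$ means that $\sum_t\ln\cosh\alpha_t<\ln m+\theta\|\lambda\|_1$. Therefore

$$Q\le(A+2)\ln m+b\|\lambda\|_1 .$$

The steps of type (a) sum to at most $bN$. There are at most $N$ steps of type (b), so they sum to at most $\sqrt{NQ}$. Using $b\sqrt{NQ}\le(b^2N+Q)/2$, we obtain

$$Q\le2(A+2)\ln m+3b^2N .$$

Substitute this in (9.3), and use $\tau=5b/\varepsilon$, $b=(A+2)\theta$ and $\varepsilon\le\theta$:

$$\Psi(v)\le b\Big[\frac{5\ln m}\varepsilon-\frac{\varepsilon N}2+\frac{\varepsilon\ln m}{5(A+2)\theta^2}\Big]\le\frac{b\ln m}\varepsilon\Big[5-\frac{11}2+\frac1{10}\Big]<0 .$$

This contradicts (9.4). Hence $D_\theta(\lambda)\le0$ and $\mu(\lambda)>\theta$.

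*Part 2.* No ticket is opened after AdaBoost starts, so Lemma 6.1 applies with $k=N$. If $\theta\ge1/2$, it gives $\alpha_t\le(N+\ln m)/2\le N\le A$.

Let $\theta<1/2$, and note that $A\ge66\ln m\ge72$. Suppose that some step has $\alpha_t>A$. Lemma 6.1 gives $\alpha_t\le\frac12\ln m+\frac12(t-1)\ln2$, so at least $A$ steps precede it. By the same lemma, each of the $A$ steps just before it exceeds $A(1-\frac12\ln2)>0.65A$.

By (2.3), each of these $A$ steps lowers $D_\theta$ by at least $0.325A-\ln2\ge A/4$, and every other step raises $D_\theta$ by at most $\theta^2$. Consequently,

$$D_\theta(\lambda_t)\le\ln m+\theta^2(A+2)N-\frac{A^2}4\le\frac A{66}+\frac{A(A+2)}6-\frac{A^2}4<0 .$$

The algorithm would then have stopped before taking step $t$, a contradiction. $\square$

## 10. Conclusions.

AdaBoost's step size never prevents it from maximizing the margin. On every separable training set, a suitable weak learning algorithm, with edges at least $\rho$, makes it converge to the maximum margin at the best possible order. Together with the lower bound of [12] and its tightness in [14], this identifies both extremes of the nonoptimal case. The choice of weak classifiers can hold the margin near $\Upsilon(\rho)$ on some matrices, and it can raise the margin to $\rho$ on all of them. The same freedom can lead AdaBoost to classifiers that are optimal for other norms. An account of which classifier AdaBoost finds must therefore depend on how the weak classifiers are chosen.

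Our rules are meant to show what AdaBoost's update permits. They use an exact or approximate solution of the margin problem in their planning, and we do not propose them as faster alternatives to AdaBoost$^*$.

10.1. *Open problems.* We have no useful bound on the depth $L_0$ in Theorem 4.1. The polynomial bounds of Section 6 hold at a stopping time and allow edges slightly below $\rho$. Can a single infinite run, with all edges at least $\rho$, converge at a rate whose constants are polynomial in $m$ and $1/\rho$? We also do not know whether $O(\varepsilon^{-2}\ln m)$ iterations always suffice without a bound on the edges. Finally, the first question of [14, Section 11.1] concerns greedy selection, that is, lookahead of depth one over all columns. Does Algorithm 1 with a sufficiently large depth still maximize the margin when it is not restricted to the support of a maximum margin solution?
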